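# A Common Clock Enables Agent-Wise Design for Cooperative Output Regulation of Heterogeneous Linear Multiagent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*** — This paper asks when heterogeneous linear time-invariant agents on a fixed directed graph can design their controllers independently and achieve cooperative output regulation from relative outputs alone. First, it is shown that, for finite-dimensional linear periodic controllers with a common clock, a spanning tree and the classical single-agent conditions (stabilizability, detectability, and the transmission zero condition) are necessary and sufficient. Each agent needs only its own model, the exosystem matrix, the period, and a bound $r<1$ on the spectral radius of the normalized adjacency matrix. Agents may be both unstable and nonminimum phase. Second, clock offsets of up to one sixth of the period are tolerated if the agents share one further constant. Under the same offsets, a local tuning rule needs neither this constant nor $r$. It stops in finite time, keeps the errors bounded, and, for almost every initial tuning, drives them to zero whenever the exosystem mismatch vanishes. Third, shared time is shown to be essential for linear periodic designs. If the offsets are arbitrary and copies of a model use the same controller, then the supremum of the attainable $r$ for a finite set of models equals that of time-invariant controllers, which can be arbitrarily small.

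***Keywords*** — Heterogeneous multiagent systems; cooperative output regulation; agent-wise local design; periodic control; internal model

## 1 Introduction

In cooperative output regulation, agents with different dynamics and dimensions must track a leader that only some of them observe. Two properties are desirable in a large network. The controllers should use only relative outputs, which can be sensed without communication. In addition, each agent should design its controller without knowing the dynamics of the others. Existing approaches fall into two groups:

- The first group exchanges controller or observer states between neighbors [2], [3]. It covers very general agents, but it needs a communication network.
- The second group does not exchange such states, and it relies on an additional hypothesis. Examples are an acyclic graph [4], a small-gain inequality [1], [5]–[7], the feasibility of matrix inequalities [8], [9], and minimum-phase agents [10]. The recent adaptive protocol of this type in [11] also assumes minimum phase.

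The starting point of this paper is the work of Sarsilmaz and Yucelen [1]. Building on [5], they prove that the network is regulated if every agent stabilizes its own loop, contains an internal model, and satisfies

$$\|g_i\|_\infty\,\rho(\mathcal M)<1. \tag{1}$$

Here, $\mathcal M$ is the normalized adjacency matrix, and $g_i$ maps the weighted errors of the neighbors to the error of agent $i$. Their standard assumptions do not make (1) feasible. With relative output feedback, an unstable pole close to an unstable zero forces $\|g_i\|_\infty$ to be large. The question is therefore whether independent design is possible under the standard assumptions alone.

### 1.1 Contributions

This paper shows that, for linear periodic controllers, the answer depends on whether the agents share time.

- With a common clock, (1) is replaced by $(1+c_i\nu_i\tau_i)\rho(\mathcal M)<1$, where $c_i$ and $\nu_i$ are computed locally and $\tau_i>0$ is free (Theorem 1). This condition is always feasible under the standard assumptions, and these assumptions are necessary (Theorem 2). No bound on the number, orders, poles, or zeros of the other agents is used.
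- Bounded clock offsets are tolerated when the agents share a bound on the $c_i$ (Theorem 3). A local tuning rule removes both this bound and the bound on $\rho(\mathcal M)$, with the guarantees stated in Theorem 4.
- With arbitrary offsets, periodic designs that assign one controller to each model have the same margin in $\rho(\mathcal M)$ as time-invariant designs (Theorem 5).

The positive results allow the inexactly known exosystems introduced in [1].

Several ingredients have precedents. When one designer knows the whole network, time-invariant decentralized stabilization is governed by fixed modes [12], some of which can be removed by time-varying feedback [13]. Periodic control improves gain margins [14], and alternating estimation and control phases appear in [15]. Averaging a time-varying Youla parameter is used in [16]. Increasing a gain until a test is passed, and the study of the generic limit system, belong to universal adaptive control [17], [18]. The new points here are a construction whose gain on a shared time window is arbitrarily close to one for every admissible agent, and the observation that a network of unsynchronized agents carries out the averaging by itself.

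### 1.2 Organization

Section 2 collects notation and a filter estimate, and Section 3 states the problem. Section 4 presents the controller and the main results. Section 5 gives an example, and Section 6 concludes. Two technical arguments are placed in the appendices.

## 2 Mathematical Preliminaries

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, the spectrum by $\sigma(\cdot)$, and the spectral radius by $\rho(\cdot)$. Vector inequalities are entrywise, and $\mathbf 1$ is a vector of ones. For a function $f$ on $\mathcal I=[t_0,t_1]$, the $L_1$ and $L_\infty$ norms are $\|f\|_{1,\mathcal I}$ and $\|f\|_{\infty,\mathcal I}$. If $f$ is absolutely continuous, let

$$\|f\|_{V,\mathcal I}\triangleq\|f(t_0)\|+\int_{t_0}^{t_1}\|\dot f(t)\|\,dt .$$

This norm dominates $\|f\|_{\infty,\mathcal I}$ and does not increase when $\mathcal I$ is replaced by a subinterval.

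The graph notation follows [1]. The followers are indexed by $\mathcal N=\{1,\dots,N\}$. The weight $a_{ij}\ge0$ is positive when agent $i$ senses agent $j$, and $a_{ii}=0$. The weight $k_i\ge0$ is positive when agent $i$ senses the leader. With $d_i=\sum_ja_{ij}$, we assume $d_i+k_i>0$ and set

$$\mathcal M=[m_{ij}],\qquad m_{ij}\triangleq a_{ij}/(d_i+k_i).$$

This matrix is written $\mathcal{FA}$ in [1]. If the graph has a spanning tree rooted at the leader, then $\rho(\mathcal M)<1$ [1, Lemma 2]. In that case $\mathcal R\triangleq(I-\mathcal M)^{-1}=\sum_{j\ge0}\mathcal M^j$ is nonnegative.

**Lemma 1.** Let $T$ be the filter $(1+\tau s)^{-\nu}$, with $\tau>0$ and an integer $\nu\ge1$, started from rest at $t_0$. Let $\mathcal I=[t_0,t_1]$ and $\mathcal J=[t',t_1]\subset\mathcal I$. Then:

a) $\|Tf\|_{1,\mathcal I}\le\|f\|_{1,\mathcal I}$ and $\|Tf\|_{\infty,\mathcal I}\le\|f\|_{\infty,\mathcal I}$.

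b) $\|f-Tf\|_{1,\mathcal I}\le\nu\tau\|f\|_{V,\mathcal I}$.

c) $\|Tf\|_{1,\mathcal J}\le\|f\|_{1,\mathcal J}+\nu\tau\|f\|_{\infty,\mathcal I}$.

*Proof.* The impulse response $\varphi$ of $T$ is a probability density with mean $\nu\tau$. This gives a), and it shows that $\bar\varphi(t)=\int_t^\infty\varphi$ has integral $\nu\tau$ over $[0,\infty)$. Integration by parts yields

$$(f-Tf)(t)=\bar\varphi(t-t_0)f(t_0)+\int_{t_0}^t\bar\varphi(t-s)\dot f(s)\,ds,$$

which gives b). For c), the values of $f$ before $t'$ contribute at most $\bar\varphi(t-t')\|f\|_{\infty,\mathcal I}$ to $\|(Tf)(t)\|$ for $t\ge t'$. ■

## 3 Problem Formulation

Agent $i\in\mathcal N$ and its tracking error are described by

$$\dot x_i=A_ix_i+B_iu_i+E_i\omega,\qquad e_i=C_ix_i+D_iu_i-R\omega, \tag{2}$$

where $x_i\in\mathbb R^{n_i}$, $e_i\in\mathbb R^p$, and $\omega\in\mathbb R^q$. The *model* of the agent is $(A_i,B_i,C_i,D_i)$. The matrices $E_i$ and $R$ are unknown. The only measurement is the local virtual tracking error

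$$e_{\mathrm vi}=e_i-\mu_i,\qquad \mu_i\triangleq\sum_jm_{ij}e_j, \tag{3}$$

which is a weighted sum of the outputs of agent $i$ relative to those it senses.

A *periodic controller* is a finite-dimensional system

$$\dot z_i=M_{1i}(t)z_i+M_{2i}(t)e_{\mathrm vi},\qquad u_i=\bar K_i(t)z_i, \tag{4}$$

whose coefficients are periodic and piecewise continuous. Its state may also undergo finitely many linear resets per period, repeated periodically. Constant coefficients without resets give the dynamic output feedback class of [1]. The controller runs with *offset* $\theta_i$ if it uses the local time $t-\theta_i$ in place of $t$. A *common clock* means that all offsets are zero.

**Assumption 1.** The known matrix $A_0\in\mathbb R^{q\times q}$ has all its eigenvalues in the closed right half plane.

**Assumption 2.** The signal $\omega$ is continuous, and the mismatch $w\triangleq A_0\omega-\dot\omega$ is piecewise continuous and bounded.

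These two assumptions are in force throughout.

**Definition 1.** The network is *regulated* if:

a) For $\omega=0$, the closed-loop transition matrix from time $s$ to time $t$ has norm at most $ce^{-\alpha(t-s)}$ for some $c,\alpha>0$ and all real $t\ge s$.

b) For all $E_1,\dots,E_N$ and $R$, there is a constant $c$ such that, for every $\omega$ and every initial state,

$$\limsup_{t\to\infty}\|e_i(t)\|\le c\,\limsup_{t\to\infty}\|w(t)\|,\qquad i\in\mathcal N. \tag{5}$$

Property b) contains both the ultimate boundedness and the asymptotic tracking required in [1, Definition 2]. The remaining assumptions are those used in [1] for dynamic output feedback.

**Assumption 3.** The graph has a spanning tree rooted at the leader.

**Assumption 4.** Each $(A_i,B_i)$ is stabilizable, and each $(A_i,C_i)$ is detectable.

**Assumption 5.** For each $i$ and each $\lambda\in\sigma(A_0)$,

$$\operatorname{rank}\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}=n_i+p. \tag{6}$$

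A model satisfying Assumptions 4 and 5 is called *admissible*.

## 4 Solvability of the Problem

The controller divides each period between listening and steering. While listening, an agent inverts its own dynamics so that $e_i$ follows $\mu_i$ with gain at most one. The inverse may be unstable, but it runs only for a finite time. The agent then ignores its sensor and steers its state back. Steering can produce a large output, but with a common clock no agent is listening at that time.

We construct the controller and prove a key lemma before treating the three clock regimes. The index $i$ is omitted during the construction.

The internal model is placed at the plant input, so that the periodic part of the controller can be at rest in steady state. Let $\beta$ be the companion matrix of the minimal polynomial of $A_0$, with ones on its superdiagonal. Set $G=I_p\otimes\beta$ and $\Psi=I_p\otimes[1\ 0\ \cdots\ 0]$, so that $(G,\Psi)$ is observable. Choose $L$ such that $A-LC$ is Hurwitz, and solve

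$$XG=AX+B\Gamma-L\Psi,\qquad CX+D\Gamma=\Psi \tag{7}$$

for $X$ and $\Gamma$. These regulator equations are solvable because (6) holds on $\sigma(G)=\sigma(A_0)$ [19, Theorem 1.9]. With a new input $v=(v',v'')$, let

$$u=\Gamma\eta+v',\qquad\dot\eta=G\eta+v''. \tag{8}$$

The augmented agent has the matrices

$$\bar A=\begin{bmatrix}A&B\Gamma\\0&G\end{bmatrix},\quad \bar B=\begin{bmatrix}B&0\\0&I\end{bmatrix},\quad \bar C=[C\ \ D\Gamma],\quad\bar D=[D\ \ 0],\quad\bar E=\begin{bmatrix}E\\0\end{bmatrix}.$$

**Lemma 2.** a) For an admissible model, $(\bar A,\bar B)$ is stabilizable, $(\bar A,\bar C)$ is detectable, and $P(s)=\bar C(sI-\bar A)^{-1}\bar B+\bar D$ has full normal row rank.

b) For any model and any $\Gamma$ such that $(\bar A,\bar C)$ is detectable, and for all $E$ and $R$, there is $\Pi$ with $\Pi A_0=\bar A\Pi+\bar E$ and $\bar C\Pi=R$.

*Proof.* a) Stabilizability is immediate. By (6), the first block column of $P$ has full normal row rank. Suppose that $\bar A(x,\eta)=\lambda(x,\eta)$ and $\bar C(x,\eta)=0$ with $\operatorname{Re}\lambda\ge0$. For $x'=x-X\eta$, (7) gives

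$$\lambda x'=Ax'+L\Psi\eta,\qquad Cx'+\Psi\eta=0.$$

Thus $\lambda x'=(A-LC)x'$, so $x'=0$. Now $\Psi\eta=0$ and $G\eta=\lambda\eta$ imply $\eta=0$, and hence $x=0$.

b) Let $\mathcal Z=\{Z:ZA_0=GZ\}$. For any row vector $y$, the matrix with successive rows $y,yA_0,yA_0^2,\dots$ solves $ZA_0=\beta Z$. Hence $\dim\mathcal Z\ge pq$. Consider the linear map

$$(X',Z)\mapsto(X'A_0-AX'-B\Gamma Z,\ CX'+D\Gamma Z)$$

from $\mathbb R^{n\times q}\times\mathcal Z$ to $\mathbb R^{n\times q}\times\mathbb R^{p\times q}$. Choose $\bar L$ with $\bar A-\bar L\bar C$ Hurwitz. An element of the kernel, stacked as $\Pi$, satisfies $\Pi A_0=(\bar A-\bar L\bar C)\Pi$, so it is zero by Assumption 1. The map is injective, and therefore onto by dimension. A preimage of $(E,R)$ gives $\Pi$. ■

In the coordinates $\xi=(x,\eta)-\Pi\omega$, the agent becomes

$$\dot\xi=\bar A\xi+\bar Bv+\Pi w,\qquad e=\bar C\xi+\bar Dv. \tag{9}$$

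The controller does not use $\Pi$.

Let $(\hat A,\hat B,\hat C,\hat D)$ be a minimal realization of $P$. Choose a real rational right inverse $P^+$ and an integer $\nu\ge1$ such that $s^{-\nu}P^+(s)$ is strictly proper. Fix any period $h=6\Delta>0$, common to all agents, and define the positive definite matrices

$$W_{\mathrm o}=\int_\Delta^{2\Delta}e^{\hat A^{\mathrm T}t}\hat C^{\mathrm T}\hat Ce^{\hat At}dt,\qquad W_{\mathrm c}=\int_0^\Delta e^{-\hat At}\hat B\hat B^{\mathrm T}e^{-\hat A^{\mathrm T}t}dt.$$

The controller has one parameter $\tau>0$. All its states except $\eta$ are reset to zero at the start of each local period. In local time $t\in[0,h)$, it operates as follows.

**1) Listening, $0\le t<4\Delta$.** Generate $v$ by the strictly proper filter

$$v=-P^+(s)\Lambda(s)\,e_{\mathrm v},\qquad\Lambda(s)=\frac1{(1+\tau s)^\nu-1}. \tag{10}$$

Integrate $\dot{\hat\xi}=\hat A\hat\xi+\hat Bv$, and use one more integrator to compute

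$$\chi=W_{\mathrm o}^{-1}\int_\Delta^{2\Delta}e^{\hat A^{\mathrm T}t}\hat C^{\mathrm T}\big(e_{\mathrm v}-\hat C\hat\xi-\hat Dv\big)\,dt. \tag{11}$$

**2) Steering, $4\Delta\le t<5\Delta$.** Hold the states of phase 1 constant, and apply

$$v(t)=-\hat B^{\mathrm T}e^{\hat A^{\mathrm T}(4\Delta-t)}W_{\mathrm c}^{-1}\big(e^{4\Delta\hat A}\chi+\hat\xi(4\Delta)\big). \tag{12}$$

**3) Resting, $5\Delta\le t<6\Delta$.** Continue to hold these states, and set $v=0$.

Together with (8), this is a controller of the form (4). Its order does not depend on $\tau$ or on the network. Define

$$c_i\triangleq\max_{s\in[\Delta,2\Delta]}\Big\|\,t\mapsto\hat C_ie^{\hat A_it}W_{\mathrm oi}^{-1}e^{\hat A_i^{\mathrm T}s}\hat C_i^{\mathrm T}\Big\|_{V,[5\Delta,10\Delta]}. \tag{13}$$

This constant is computed by agent $i$ alone, and it does not depend on $\tau_i$.

For the analysis, split (9) by the Kalman decomposition into a controllable unobservable part $\xi^a$, the minimal part $\xi^b$, and an uncontrollable part $\xi^c$. The system matrices of $\xi^a$ and $\xi^c$ are Hurwitz by Lemma 2. Moreover,

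$$\dot\xi^b=\hat A\xi^b+\hat Bv+\psi,\qquad e=\hat C\xi^b+\hat Dv+\phi, \tag{14}$$

where $\psi$ is linear in $(\xi^c,w)$ and $\phi$ is linear in $\xi^c$. Thus $\psi$, $\phi$, and $\dot\phi$ are bounded and independent of the control. A motion of the network is called *reduced* if $w=0$ and $\xi_i^c=0$ for all $i$.

For $k\ge1$ and $t\in[0,4\Delta]$, write $e_{i,k}(t)=e_i(kh+t)$ and $\mu_{i,k}(t)=\mu_i(kh+t)$. Let $f_{i,k}(t)$ be the value that $e_i(kh+t)$ would take if $v_i$ were zero from time $kh$ on. Let $\mathbf f_k$ be the vector with entries $\|f_{i,k}\|_{V,[0,4\Delta]}$.

**Lemma 3.** Let the models be admissible and $\theta_i\in[0,\Delta]$. In a) and b), $\tau_i$ may change between local periods.

a) Let $T_i$ be the filter $(1+\tau_is)^{-\nu_i}$ started at $\theta_i$, with zero output before $\theta_i$. On $[0,4\Delta)$,

$$e_{i,k}=f_{i,k}-T_if_{i,k}+T_i\mu_{i,k}. \tag{15}$$

b) Along each motion there is a constant $b$, independent of $k$ and of the values of $\tau_1,\dots,\tau_N$, such that

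$$(\mathbf f_{k+1})_i\le c_i\|\mu_{i,k}\|_{1,[\Delta,3\Delta]}+b. \tag{16}$$

For reduced motions, $b=0$.

c) Let the $\tau_i$ be constant. For reduced motions, the stacked minimal states obey $\xi^b((k+1)h)=\Phi\,\xi^b(kh)$ for a constant matrix $\Phi$. Every eigenvalue of the closed-loop monodromy matrix with modulus at least one is an eigenvalue of $\Phi$. If $\mathbf f_k\to0$ for all reduced motions, then $\rho(\Phi)<1$ and the network is regulated.

*Proof.* Measure time from $kh$, and omit the indices.

a) The agent rests on $[0,\theta)$, so $e=f$ there. On $[\theta,4\Delta)$, (10) gives $e=f+Pv=f-\Lambda(e-\mu)$. Since $\Lambda/(1+\Lambda)=(1+\tau s)^{-\nu}$, this is (15).

b) The expression in parentheses in (11) equals $f-\mu$. For a reduced motion, it follows that

$$\chi=\xi^b(\theta)-\mathcal O\mu,\qquad \mathcal O\mu\triangleq W_{\mathrm o}^{-1}\int_\Delta^{2\Delta}e^{\hat A^{\mathrm T}s}\hat C^{\mathrm T}\mu(\theta+s)\,ds.$$

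At a local time $t\in[5\Delta,h]$, the listening input has contributed $e^{\hat A(t-4\Delta)}\hat\xi(4\Delta)$ to $\xi^b$. By (12), the steering input has contributed $-e^{\hat A(t-4\Delta)}\big(e^{4\Delta\hat A}\chi+\hat\xi(4\Delta)\big)$. Their sum is $-e^{\hat At}\chi$, whatever the listening input was. Since $h-\theta\ge5\Delta$,

$$\xi^b(h)=e^{\hat A(h-\theta)}\mathcal O\mu. \tag{17}$$

The next free response is $\hat Ce^{\hat A(t+h-\theta)}\mathcal O\mu$, where $t+h-\theta\in[5\Delta,10\Delta]$. Also, $\theta+[\Delta,2\Delta]\subset[\Delta,3\Delta]$. Hence (13) gives (16) with $b=0$.

For a general motion, $\psi$ and $\phi$ add uniformly bounded terms to $\chi$, to (17), and to the $V$-norm of the free response. These terms do not involve $v$ or $\tau$.

c) Equations (3), (15), and (17) determine $\Phi$. Sample the state just before the times $kh$. The sampled states of phase 1 are reset before they are used again. Furthermore, $\xi^c$ evolves autonomously and $\xi^a$ affects no other state. The monodromy matrix is therefore block triangular. Its diagonal blocks are zero, $\Phi$, and exponentials of Hurwitz matrices.

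For reduced motions, observability makes $\|\mathbf f_k\|$ a norm of $\xi^b(kh)$. If it always tends to zero, then $\rho(\Phi)<1$, and the periodic closed loop is exponentially stable. By (9), its only input is $w$, which gives (5). ■

### 4.1 A Common Clock

**Theorem 1.** Let $r\in(0,1)$. Let each agent have an admissible model and use the controller (8), (10)–(12) with a common clock. Suppose that

$$(1+c_i\nu_i\tau_i)\,r<1,\qquad i\in\mathcal N. \tag{18}$$

Then the network is regulated for every $N$ and every graph with $\rho(\mathcal M)\le r$.

Moreover, each model has a neighborhood, determined by that model, its controller, and $r$, such that the conclusion still holds when every model is replaced by an arbitrary member of its neighborhood.

*Proof.* Consider a reduced motion. Let $\mathbf a_k$ have entries $\|e_{i,k}\|_{1,[0,4\Delta]}$, and let $\epsilon=\max_ic_i\nu_i\tau_i$. Lemma 1 and (15) give

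$$(\mathbf a_k)_i\le(\mathcal M\mathbf a_k)_i+\nu_i\tau_i(\mathbf f_k)_i.$$

By (16), $(\mathbf f_k)_i\le c_i(\mathcal M\mathbf a_{k-1})_i$ for $k\ge2$. Since $\mathcal R$ is nonnegative,

$$\mathbf a_k\le\epsilon\,\mathcal R\mathcal M\,\mathbf a_{k-1}.$$

The spectral radius of $\epsilon\mathcal R\mathcal M$ is at most $\epsilon r/(1-r)$, which is less than one by (18). Thus $\mathbf a_k\to0$ and $\mathbf f_k\to0$, and Lemma 3 c) applies. The last statement is proved in Appendix A. ■

The next theorem shows that full knowledge of the network would not enlarge the class of networks that can be regulated.

**Theorem 2.** For given agents and a given graph, the following are equivalent:

a) Some periodic controllers, with any periods and offsets, regulate the network.

b) Assumptions 3–5 hold.

c) One has $\rho(\mathcal M)<1$. For every $h>0$ and every $r\in(0,1)$ with $r\ge\rho(\mathcal M)$, the network is regulated by $h$-periodic controllers with a common clock, where controller $i$ is computed from model $i$, $A_0$, $h$, and $r$ only.

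*Proof.* Theorem 1 gives b) ⇒ c), and c) ⇒ a) is trivial. Assume a). By linearity, complex solutions may be used.

An uncontrollable mode in the closed right half plane does not decay. The same is true of an unobservable mode there when all other states start at zero. Hence Assumption 4 holds.

Let $A_0\omega_0=\lambda\omega_0$ with $\omega_0\ne0$, and take $\omega=e^{\lambda t}\omega_0$. Then $w=0$, so all errors tend to zero. Suppose that (6) fails, and let $[y_1^*\ y_2^*]\neq0$ be a left null vector of the matrix in (6). Then

$$\frac d{dt}\big(e^{-\lambda t}y_1^*x_i\big)=(y_1^*E_i-y_2^*R)\omega_0-e^{-\lambda t}y_2^*e_i .$$

Real $E_i$ and $R$ can be chosen so that the first term is nonzero. Then $e^{-\lambda t}x_i$ is unbounded. However, exponential stability gives $\|x_i(t)\|=O(e^{t\operatorname{Re}\lambda})$. Hence Assumption 5 holds.

Finally, agents that cannot be reached from the leader sense only one another. With $E_i=0$ and zero initial states, they remain at rest. Their errors equal $-R\omega$, which does not tend to zero if $R\omega_0\neq0$. Hence Assumption 3 holds. ■

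**Remark 1.** Theorem 1 also covers the other two information patterns of [1]. Suppose that agent $i$ measures $C_{\mathrm mi}x_i+D_{\mathrm mi}u_i$, which may be its full state, and that $(A_i,C_{\mathrm mi})$ rather than $(A_i,C_i)$ is detectable. The agent first applies a stabilizing feedback $u_i=K_i\hat x_i+u_i'$, where $\hat x_i$ comes from a local Luenberger observer. The resulting model is stable. It still satisfies the rank condition because the observer error is stable and unaffected by $u_i'$, and state feedback preserves (6). It is therefore admissible.

**Remark 2.** For exponentially unstable agents, no fixed controller (4) works for all $r<1$. Take two copies of an agent and its controller, with $m_{12}=m_{21}=r$ and equal initial states. Then $e_{\mathrm vi}=(1-r)e_i$. As $r\to1$, the monodromy matrix of this motion tends to that of the unstable open loop.

### 4.2 Clocks with Bounded Offsets

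The period is arbitrary, so any known bound on the disagreement between the clocks can serve as $\Delta$.

**Theorem 3.** Let Assumptions 3–5 hold, let $\theta_i\in[0,\Delta]$, and let $\bar c\ge\max_jc_j$. The controllers (8), (10)–(12) regulate the network if

$$2\bar c\,\nu_i\tau_i\le\big(1-\rho(\mathcal M)\big)^2,\qquad i\in\mathcal N. \tag{19}$$

*Proof.* Let $\mathbf s_k$ have entries $\|e_{i,k}\|_{\infty,[0,4\Delta]}$, and now let $\mathbf a_k$ have entries $\|e_{i,k}\|_{1,[\Delta,3\Delta]}$. By (15) and Lemma 1 a), $\mathbf s_k\le2\mathbf f_k+\mathcal M\mathbf s_k$. Hence

$$\mathbf s_k\le2\mathcal R\mathbf f_k. \tag{20}$$

In particular, $\mathbf f_k+\mathcal M\mathbf s_k\le(I+\mathcal M)\mathcal R\mathbf f_k$. Parts b) and c) of Lemma 1 now give

$$(\mathbf a_k)_i\le(\mathcal M\mathbf a_k)_i+\nu_i\tau_i\big((I+\mathcal M)\mathcal R\mathbf f_k\big)_i. \tag{21}$$

By (16),

$$\mathbf f_{k+1}\le\bar c\,\mathcal M\mathbf a_k+b\mathbf 1. \tag{22}$$

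Put $\bar\tau=\max_i\nu_i\tau_i$ and $\rho=\rho(\mathcal M)$. For reduced motions, (21) and (22) yield

$$\mathbf f_{k+1}\le\bar c\,\bar\tau\,\mathcal M(I+\mathcal M)\mathcal R^2\,\mathbf f_k .$$

This nonnegative matrix has spectral radius $\bar c\bar\tau\rho(1+\rho)/(1-\rho)^2$, which is less than one by (19). Lemma 3 c) completes the proof. ■

Both $\bar c$ and $\rho(\mathcal M)$ can be replaced by a local test. Agent $i$ chooses any $\tau_{i0}>0$, keeps a counter $\mathsf n_i$ that starts at zero, and uses $\tau_i=2^{-\mathsf n_i}\tau_{i0}$. At the end of each local period,

$$\mathsf n_i\text{ is increased by one if }\int_0^{3\Delta}\|e_{\mathrm vi}\|\,dt>\mathsf n_i, \tag{23}$$

where the integral is taken in the local time of that period.

**Theorem 4.** Let Assumptions 3–5 hold, let $\theta_i\in[0,\Delta]$, and let the agents use (8), (10)–(12), and (23).

a) For all $\tau_{i0}$, $E_i$, $R$, $\omega$, and initial states, the counters are eventually constant, and the signals $\xi_i$, $v_i$, and $e_i$ are bounded.

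b) For given controller data, graph, and offsets, there is a Lebesgue null set of vectors $(\tau_{10},\dots,\tau_{N0})$ outside which every motion satisfies (5). Here the constant $c$ may depend on the final counters. In particular, $w(t)\to0$ implies $e_i(t)\to0$.

*Proof.* a) Inequalities (20)–(22) remain valid, with $\bar c=\max_jc_j$. Let $\mathcal U$ be the set of agents whose counters are unbounded. For $i\in\mathcal U$, the factor $\nu_i\tau_i$ in (21) tends to zero.

For $i\notin\mathcal U$, the integrals in (23) are bounded. Their intervals $kh+\theta_i+[0,3\Delta]$ contain $kh+[\Delta,3\Delta]$. Since $e_i=\mu_i+e_{\mathrm vi}$, we have $(\mathbf a_k)_i\le(\mathcal M\mathbf a_k)_i+b'$ for a constant $b'$.

Combining the two cases gives

$$\mathbf a_k\le\mathcal M\mathbf a_k+\epsilon_k(I+\mathcal M)\mathcal R\mathbf f_k+b'\mathbf 1,\qquad\epsilon_k\to0.$$

With (22), this gives $\|\mathbf f_{k+1}\|\le\frac12\|\mathbf f_k\|+b''$ for large $k$ and a constant $b''$. Thus $\mathbf f_k$ is bounded, and so is $\mathbf s_k$ by (20). The test intervals lie in $kh+[0,4\Delta]$, so the integrals in (23) are bounded for every agent. Hence $\mathcal U$ is empty.

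The closed loop is therefore eventually linear and periodic. Boundedness of $\mathbf f_k$ and observability imply that $\xi^b(kh)$ is bounded. It follows that $\xi^b$, $v$, and $e$ are bounded throughout each period, uniformly in $k$. The stable parts $\xi^a$ and $\xi^c$ are then bounded as well.

b) Realize each $T_i$ as a chain of first-order lags. Equations (15) and (17) show that $\Phi$ is real analytic in $(\tau_1,\dots,\tau_N)\in(0,\infty)^N$. The analytic function $\det(I-\Phi\otimes\Phi)$ is nonzero for small $\tau_i$ by Theorem 3, so its zero set is null. Since $\Phi$ is real, this function vanishes whenever $\Phi$ has an eigenvalue on the unit circle.

There are only countably many vectors of counters. Thus, outside a null set of initial tunings, no possible final monodromy matrix $\Omega$ has an eigenvalue on the unit circle.

After the last update, the sampled state satisfies $\zeta_{k+1}=\Omega\zeta_k+\delta_k$, where $\|\delta_k\|$ is at most a constant times $\|w\|_{\infty,[kh,(k+1)h]}$. Split this recursion into its stable and unstable parts. Since $\zeta_k$ is bounded, its unstable part is

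$$\zeta_k^{\mathrm u}=-\sum_{j\ge0}\Omega_{\mathrm u}^{-j-1}\delta^{\mathrm u}_{k+j}.$$

The stable part is given by the usual forward sum. Both sums have geometrically decaying weights, so $\limsup\|\zeta_k\|$ is at most a constant times $\limsup\|\delta_k\|$. This gives (5). ■

**Remark 3.** Theorem 4 does not claim that the final linear loop is stable. For example, no counter moves when all signals are zero.

### 4.3 Clocks with Arbitrary Offsets

Let $\mathcal L$ be a finite set of admissible models with $p$ outputs. A *design* assigns to each model one controller (4), which is used by all copies of that model. Different models may have different periods. The design *attains* $r\in(0,1)$ if it regulates every network that consists of copies of these models and has $\rho(\mathcal M)\le r$.

Define three suprema of attainable values, taking the supremum of the empty set to be zero:

- $r_{\mathrm{ti}}$, for time-invariant designs;
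- $r_{\mathrm{free}}$, for periodic designs that must work for all offsets;
- $r_{\mathrm{clock}}$, for periodic designs with a common clock.

**Theorem 5.** For every finite set $\mathcal L$ of admissible models,

$$r_{\mathrm{free}}=r_{\mathrm{ti}},\qquad r_{\mathrm{clock}}=1 .$$

The proof uses an averaging lemma. Let $Q$ be the input-output map of an exponentially stable, strictly proper, $h$-periodic system of the type (4). Its kernel satisfies $\|Q(t,s)\|\le ce^{-\alpha(t-s)}$. Let $Q_\theta$ have the kernel $Q(t-\theta,s-\theta)$, and define, by averaging kernels,

$$Q^{[n]}=\frac1n\sum_{j=0}^{n-1}Q_{jh/n},\qquad\bar Q=\frac1h\int_0^hQ_\theta\,d\theta .$$

The operator $\bar Q$ is a causal convolution with an exponentially decaying kernel. We denote its transfer matrix by $\bar Q(s)$. Let $L_{2,\gamma}$ be the space of signals $f$ on $\mathbb R$ with $e^{-\gamma t}f\in L_2(\mathbb R)$.

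**Lemma 4.** For every $\gamma\ge0$, $Q^{[n]}\to\bar Q$ in the operator norm on $L_{2,\gamma}$.

*Proof.* For fixed $u\ge0$, the function $t\mapsto Q(t,t-u)$ is periodic and piecewise continuous. Its Riemann sums over a period therefore converge uniformly with respect to the tags. Hence

$$\delta_n(u)\triangleq\operatorname*{ess\,sup}_t\|Q^{[n]}(t,t-u)-\bar Q(t,t-u)\|\to0 .$$

Also, $\delta_n(u)\le2ce^{-\alpha u}$. By Young's inequality, the norm of $Q^{[n]}-\bar Q$ is at most $\int_0^\infty\delta_n$, which tends to zero by dominated convergence. ■

We also use the theorem of Berger and Wang [20]. For a finite set of complex square matrices, let $\mathcal S_l$ be the set of products of length $l$. Then

$$\lim_{l\to\infty}\max_{S\in\mathcal S_l}\|S\|^{1/l}=\sup_{l\ge1}\max_{S\in\mathcal S_l}\rho(S)^{1/l}. \tag{24}$$

*Proof of Theorem 5.* Theorem 1 gives $r_{\mathrm{clock}}=1$, and clearly $r_{\mathrm{ti}}\le r_{\mathrm{free}}$. Suppose that a periodic design attains $r$ for all offsets, and fix $r'\in(0,r)$. We construct a time-invariant design that attains $r'$.

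*Step 1: averaging one agent.* Fix a model. Its local loop is exponentially stable, because the network with one agent has $\mathcal M=0$. Choose $K$ and $L$ such that $A+BK$ and $A-LC$ are Hurwitz, and put

$$\begin{aligned}U(s)&=D+(C+DK)(sI-A-BK)^{-1}B,\\ Y(s)&=I+(C+DK)(sI-A-BK)^{-1}L,\\ V(s)&=I-C(sI-A+LC)^{-1}L.\end{aligned}$$

Connect the given controller to the system

$$\dot{\hat x}=A\hat x+Bu+L\varepsilon,\qquad e_{\mathrm v}=C\hat x+Du+\varepsilon. \tag{25}$$

This is the stable local loop with an additional input $\varepsilon$. Let $Q$ be its map from $\varepsilon$ to $u-K\hat x$. Then Lemma 4 applies to $Q$, and $e_{\mathrm v}=(Y+UQ)\varepsilon$.

For the actual agent with $\omega=0$, read (25) as an observer whose innovation is $\varepsilon$. The error $\tilde x=x-\hat x$ obeys $\dot{\tilde x}=(A-LC)\tilde x+L\mu$, and $\varepsilon=C\tilde x-\mu=-V\mu$. The map from $\mu$ to $e$ and its average are therefore

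$$g=I-(Y+UQ)V,\qquad\bar g=I-(Y+U\bar Q)V. \tag{26}$$

Call $\varepsilon(t)=He^{A_0t}\omega_0$, $t\in\mathbb R$, an *exosignal*, where $H$ and $\omega_0$ are arbitrary. Exosignals grow at most polynomially as $t\to-\infty$, so the above operators act on them. For such an input, (25) is the one-agent regulation problem with $E=LH$ and $R=-H$.

The response $(Y+UQ)\varepsilon$ has the form $\mathcal P(t)e^{A_0t}\omega_0$ with $\mathcal P$ periodic, and it tends to zero for every $\omega_0$. Thus $\mathcal P(t)e^{A_0t}(e^{A_0h})^k\to0$ for each $t$ as $k\to\infty$. Since $e^{A_0h}$ has no eigenvalue in the open unit disc, $\mathcal P=0$. Time shifts of exosignals are exosignals, so averaging gives

$$(Y+U\bar Q)\varepsilon=0\quad\text{for every exosignal }\varepsilon. \tag{27}$$

*Step 2: a network that performs the averaging.* For a sequence $\mathbf i=(i_1,\dots,i_l)$ of models, write $\bar g_{\mathbf i}=\bar g_{i_l}\cdots\bar g_{i_1}$ and $g_{\mathbf i}^{[n]}=g_{i_l}^{[n]}\cdots g_{i_1}^{[n]}$. We claim that, for $l\ge2$ and $0<\varrho\le r$,

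$$\det\big(I-\varrho^l\bar g_{\mathbf i}(s)\big)\ne0,\qquad\operatorname{Re}s>0. \tag{28}$$

Build a network with $l$ layers. Layer $j$ contains $n$ copies of model $i_j$, with offsets equally spaced over their period. Each node of layer $j\ge2$ senses every node of layer $j-1$ with weight $1/n$. Each node of layer 1 senses every node of layer $l$ with weight $\varrho^l/n$, and the leader with weight $1-\varrho^l$. Then $\rho(\mathcal M)=\varrho$, so this network is exponentially stable.

Add a signal $f$ to the common input $\mu$ of layer 1. The total input $y$ of that layer satisfies $y=f+\varrho^lg^{[n]}_{\mathbf i}y$. By stability, the map $f\mapsto y$ is bounded and causal on $L_{2,\gamma}$ for every $\gamma>0$. It is thus a causal right inverse of $I-\varrho^lg_{\mathbf i}^{[n]}$.

Suppose that (28) fails at $s_0$. The determinant is analytic on a neighborhood of the closed right half plane, and it tends to one at infinity in that half plane. It therefore has finitely many zeros there. Choose $\gamma\in(0,\operatorname{Re}s_0)$ so that none lies on $\operatorname{Re}s=\gamma$. Then $I-\varrho^l\bar g_{\mathbf i}$ is boundedly invertible on $L_{2,\gamma}$.

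By Lemma 4, the operators $I-\varrho^lg^{[n]}_{\mathbf i}$ are invertible for large $n$, and their inverses converge in norm to $(I-\varrho^l\bar g_{\mathbf i})^{-1}$. These inverses are causal, so the limit is causal.

Choose $f$ with compact support in $[0,\infty)$ whose Laplace transform at $s_0$ is outside the range of $I-\varrho^l\bar g_{\mathbf i}(s_0)$. The signal $y=(I-\varrho^l\bar g_{\mathbf i})^{-1}f$ lies in $L_{2,\gamma}$ and vanishes for $t<0$, so its Laplace transform exists at $s_0$. Transforming $(I-\varrho^l\bar g_{\mathbf i})y=f$ at $s_0$ gives a contradiction. This proves (28).

*Step 3: a spectral bound.* For every sequence $\mathbf i$ of any length $l\ge1$,

$$\rho\big(\bar g_{\mathbf i}(s)\big)\le r^{-l},\qquad\operatorname{Re}s\ge0. \tag{29}$$

Otherwise, by continuity, $\det(I-\kappa_0\bar g_{\mathbf i}(s_0))=0$ for some $s_0$ with $\operatorname{Re}s_0>0$ and some $\kappa_0$ with $0<|\kappa_0|<r^l$. By Hurwitz's theorem, a zero in the open right half plane persists when $\kappa_0$ is replaced by a nearby $\kappa$. Choose such a $\kappa$ with $|\kappa|<r^l$ and argument in $2\pi\mathbb Q$. For some integer $j\ge2$, we have $\kappa^j=\varrho^{lj}$ with $0<\varrho<r$. Then (28) fails for the sequence $\mathbf i$ repeated $j$ times, a contradiction.

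*Step 4: a finite-dimensional time-invariant design.* Call a family of matrices indexed by $\mathcal L$ *good* if, for some $l$, all its products of length $l$ have norm less than $(r')^{-l}$. Good families form an open set. By (24) and (29), the family $(\bar g_i(s))_{i\in\mathcal L}$ is good for every $s$ in the closed right half plane, including $s=\infty$. These families form a compact set. Hence they remain good under a sufficiently small uniform perturbation.

By Appendix B, each $\bar Q_i$ can be approximated uniformly on this half plane by a stable, strictly proper, real rational $Q_i'$ that acts on exosignals exactly as $\bar Q_i$ does. Choose the approximations so that the matrices $g_i'=I-(Y_i+U_iQ_i')V_i$ form a good family at every such $s$. For each model, use the controller

$$\dot{\hat x}=A\hat x+Bu+L\varepsilon,\qquad\varepsilon=e_{\mathrm v}-C\hat x-Du,\qquad u=K\hat x+Q'\varepsilon.$$

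It is time invariant and of the form (4). Its local loop is stable, with transfer matrix $g'$ from $\mu$ to $e$.

Take any network with $\rho(\mathcal M)\le r'$. Let $\mathcal G(s)$ have blocks $m_{ij}g_i'(s)$, where $g_i'$ now refers to the model at node $i$. For each $s$ in the closed right half plane, there are $l$ and $\vartheta<1$ such that block $(i,j)$ of $\mathcal G(s)^l$ has norm at most $\vartheta(r')^{-l}(\mathcal M^l)_{ij}$. Hence $\rho(\mathcal G(s))<1$. The closed-loop characteristic polynomial is the product of the local ones and $\det(I-\mathcal G(s))$. The closed-loop matrix is therefore Hurwitz.

By Assumption 1, the closed-loop Sylvester equation gives a steady state $X_{\mathrm{cl}}\omega$ for $\dot\omega=A_0\omega$. In this steady state each $\varepsilon_i$ is an exosignal, so (27) gives $e_{\mathrm vi}=0$. Since $I-\mathcal M$ is invertible, all $e_i$ vanish as well. For general $\omega$, the deviation from $X_{\mathrm{cl}}\omega$ is driven only by $w$, and (5) follows. Thus the design attains $r'$. ■

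**Corollary 1.** Let $p=1$. Suppose that a model in $\mathcal L$ has a zero $z$ with $\operatorname{Re}z>0$, meaning that the matrix in (6) loses row rank at $z$. Let $\lambda$, with $\operatorname{Re}\lambda>0$, be an eigenvalue of its system matrix $A$ or of $A_0$. Then

$$r_{\mathrm{free}}\le\left|\frac{\lambda-z}{\lambda+\bar z}\right|<1=r_{\mathrm{clock}} .$$

*Proof.* Let a design attain $r$ for all offsets. By (29), $|\bar g|\le1/r$ in the right half plane. If $\lambda\in\sigma(A)$, then $V(\lambda)=0$, since $V(s)=\det(sI-A)/\det(sI-A+LC)$. If $\lambda\in\sigma(A_0)$, then $(Y+U\bar Q)(\lambda)=0$ by (27). In either case, $\bar g(\lambda)=1$.

Next, $U(z)=0$. Evaluating (26) for the controller $u=K\hat x$ gives $I-YV=-UK(sI-A+LC)^{-1}L$. Hence $\bar g(z)=0$. Applying the maximum modulus principle to $\bar g(s)(s+\bar z)/(s-z)$ gives the bound. ■

The last step is the classical pole-zero bound. The content of the corollary is that unsynchronized periodic controllers cannot avoid it.

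**Remark 4.** Theorem 5 concerns controllers (4) that are shared by copies of a model and must work on all graphs with $\rho(\mathcal M)\le r$. It makes no claim about nonlinear controllers or about controllers tailored to one network.

## 5 Illustrative Numerical Example

Let $A_0=0$, and consider the agents

$$A_i=1,\qquad B_i=1,\qquad C_i=1-\mathsf z_i,\qquad D_i=1,\qquad \mathsf z_i>1 .$$

Their transfer functions are $(s-\mathsf z_i)/(s-1)$. Each model is admissible, unstable, and nonminimum phase.

Corollary 1 gives $r_{\mathrm{free}}\le(\mathsf z_i-1)/(\mathsf z_i+1)$. This bound is $1/3$ for $\mathsf z_i=2$, and it tends to zero as $\mathsf z_i\to1$. For comparison, take two agents that sense each other, one of which senses the leader, with unit weights. This graph already has $\rho(\mathcal M)=1/\sqrt2$, so (1) cannot hold on it when $\mathsf z_i=2$.

Now use a common clock. The choice $L_i=-(\mathsf z_i+1)/(\mathsf z_i-1)$ in (7) gives $\Gamma_i=-1$. One may take $\nu_i=1$ and the listening filter

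$$v_i'=-\frac{s-1}{\tau_is\,(s-\mathsf z_i)}\,e_{\mathrm vi},\qquad v_i''=0 .$$

The free responses are spanned by $1$ and $e^t$ for every $\mathsf z_i$. With $\Delta=0.1$, the kernel in (13) is

$$10+\frac{(e^t-m)(e^s-m)}{J},\qquad m=10\int_{0.1}^{0.2}e^t\,dt\approx1.16232,\quad J=\int_{0.1}^{0.2}(e^t-m)^2dt\approx1.1256\times10^{-4}.$$

Since $|e^s-m|<0.0591$ on $[0.1,0.2]$, we obtain

$$c_i\le10+0.0591\,(e^1-m)/J<830.$$

The value $\tau_i=10^{-4}$ therefore satisfies (18) with $r=0.9$. By Theorem 1, these controllers regulate any number of such agents, with arbitrary zeros $\mathsf z_i>1$, on every graph with $\rho(\mathcal M)\le0.9$. Any other admissible single-output agent can join by using the same clock and period and meeting its own inequality (18), provided the bound on the graph is kept. The existing controllers need no change.

## 6 Conclusion

For linear periodic controllers with a common clock, a spanning tree and the classical single-agent conditions characterize cooperative output regulation from relative outputs. Given a bound $r<1$ on $\rho(\mathcal M)$, each controller can be designed independently. Bounded offsets are handled by one shared constant or by local tuning. With arbitrary offsets, designs that assign one controller to each model have the same margin as time-invariant designs.

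These are solvability results. The construction may require high gain and large steering transients, and its robustness neighborhoods may be small. The best performance attainable with a common clock is not determined here.

## Appendices

### Appendix A. Robustness in Theorem 1

Fix controller $i$ and perturb its plant. Let $\zeta_k$ be the full local state just before $kh$, with $\omega=0$. The controller reads $\mu_i$ only while listening. Hence the local loop has the form

$$\zeta_{k+1}=\mathbf A\zeta_k+\mathbf B\mu_{i,k},\qquad e_{i,k}=\mathbf C\zeta_k+\mathbf D\mu_{i,k},$$

with input and output in $L_1[0,4\Delta]$. The four operators depend continuously in norm on the plant matrices, because their kernels do so uniformly.

For the nominal plant, Lemma 3 and (17) show that $\rho(\mathbf A)<1$, $\|\mathbf D\|\le1$, $\|\mathbf{CB}\|\le c_i\nu_i\tau_i$, and $\mathbf{CA}^j\mathbf B=0$ for $j\ge1$. The quantity

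$$\varkappa_i=\|\mathbf D\|+\sum_{j\ge0}\|\mathbf{CA}^j\mathbf B\|$$

is continuous wherever $\rho(\mathbf A)<1$. By (18), the model has a neighborhood on which $\rho(\mathbf A)<1$, $\varkappa_ir<1$, and $(\bar A,\bar C)$ is detectable. This neighborhood involves only agent $i$ and $r$.

Consider a network of such perturbed agents with $\rho(\mathcal M)\le r$. Let $\mathbf b_n$ have entries $\sum_{k\le n}\|e_{i,k}\|_{1,[0,4\Delta]}$. Then

$$\mathbf b_n\le(\max_i\varkappa_i)\,\mathcal M\mathbf b_n+b\mathbf 1,$$

where $b$ depends on the initial state but not on $n$. Thus $\mathbf b_n$ is bounded, and every local state tends to zero. The periodic closed loop is therefore exponentially stable. Lemma 2 b) supplies the coordinates (9) for each perturbed plant, and (5) follows. ■

### Appendix B. Rational Approximation in Theorem 5

Let $\bar q$ be the convolution kernel of $\bar Q$, so that $\|\bar q(u)\|\le ce^{-\alpha u}$. Polynomials multiplied by $e^{-u}$ are dense in $L_1(0,\infty)$. Approximate the entries of $e^{\alpha u/2}\bar q(u)$ by real functions of this form. This gives stable, strictly proper, real rational matrices that converge to $\bar Q(s)$ uniformly on $\operatorname{Re}s\ge-\alpha/2$. By Cauchy's formula, their derivatives also converge at each point of $\sigma(A_0)$.

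Let $d$ be the degree of the minimal polynomial of $A_0$. By Hermite interpolation, add a term $F(s)/(s+1)^d$, with $\deg F<d$, so that the result agrees with $\bar Q$ at each root of that polynomial, counting multiplicity. Conjugate symmetry makes $F$ real, and $F$ tends to zero with the approximation error. The response of a stable convolution to an exosignal depends only on these interpolation data. The corrected matrices therefore have the required properties. ■
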